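\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,mathtools,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\reg}{Regret}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{{\bm{x}}}
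\newcommand{\y}{{\bm{y}}}
\newcommand{\z}{{\bm{z}}}
\newcommand{\w}{{\bm{w}}}
\newcommand{\ws}{{\bm{w}}_\star}
\newcommand{\Ws}{W_\star}
\newcommand{\g}{{\bm{g}}}
\newcommand{\e}{{\bm{e}}}
\newcommand{\s}{{\bm{s}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\br}{{\bm{r}}}
\newcommand{\sig}{{\bm{\sigma}}}

\title{\textbf{A Simple Analysis of Sketched Multinomial Logistic\\ Bandits via Change of Measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the $\Ot(\Delta_T(Kd\ln\Delta_T+m)\sqrt{T})$ regret bound of \citet{he2026} for EOFD-MLogB,
a multinomial logistic bandit algorithm that keeps a rank-$m$ sketch of its Hessian.
Here $K+1$ is the number of outcomes, $d$ is the dimension, and $\Delta_T$ measures the sketching error.
The original proof, like the shorter analyses known for related unsketched estimators, builds its confidence region through an auxiliary Gaussian mixture predictor.
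We show that no auxiliary predictor is needed.
The one-step error recursion already contains a log-likelihood ratio, and exponentiating the recursion replaces the true distribution of the outcome by the learner's own model.
Under that model, the second moment of the gradient equals the Hessian.
A single sum of traces then controls both the confidence radius and the regret.
The only result we quote is Ville's inequality.
The argument also removes the requirement that the regularization grow with $Kd$, and makes the sketching error additive.
\end{abstract}

\section{Introduction}

In a multinomial logistic bandit (MLogB) \citep{amani2021}, every action produces one of $K+1$ outcomes.
In round $t$, the learner picks $\x_t\in\A_t\subseteq\R^d$ and sees $y_t\in\{0,\dots,K\}$.
Given the history $\F_t$ up to and including $\x_t$, outcome $k$ has probability $\sigma_k(\Ws\x_t)$, where $\Ws\in\R^{K\times d}$ is unknown and
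\[
	\sigma_k(\z)=\frac{\exp(z_k)}{\sum_{j=0}^K\exp(z_j)},\qquad \z\in\R^K,\quad z_0=0 .
\]
Outcome $k$ pays a known reward $r_k\ge0$, with $r_0=0$.
Writing $\sig=(\sigma_1,\dots,\sigma_K)^\top$ and $\br=(r_1,\dots,r_K)^\top$, we measure performance by
\[
	\reg(T)=\sum_{t=1}^T\Big(\max_{\x\in\A_t}\br^\top\sig(\Ws\x)-\br^\top\sig(\Ws\x_t)\Big).
\]

OFUL-MLogB \citep{zhang2023} estimates $\Ws$ by online Newton steps and acts optimistically, at the cost of storing a $Kd\times Kd$ Hessian.
\citet{he2026} replace this matrix by a frequent directions (FD) sketch of rank $m$.
Their main theorem bounds the regret of the resulting algorithm, EOFD-MLogB, by $\Ot(\Delta_T(Kd\ln\Delta_T+m)\sqrt T)$.
The leading term is free of the inverse curvature $\kappa$, which can be exponentially large.

Most of the work lies in the confidence region.
The estimation error is governed by the loss of the \emph{next} iterate, which has already seen $y_t$, so martingale inequalities do not apply to it directly.
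The established remedy is to compare that loss with the loss of a Gaussian mixture of models, and then to estimate the Gaussian integral.

We use the \emph{current} iterate instead.
This costs a squared gradient norm, whose mean under the true model can be too large by a factor of order $\kappa$.
We therefore keep it in the same exponent as the log-likelihood ratio, where it is averaged under the learner's model.
Its mean is then exactly a trace $\tau_t$ that also bounds the optimistic bonus.

This yields the confidence, multinomial and binary guarantees of \citet{he2026} under their assumptions, step size and regularization.
The explicit bounds are somewhat stronger: their factor $\Delta_T(Kd\ln\Delta_T+m\ln T)$ becomes $\min\{m+K,Kd\}(\Delta_T-1)+m\ln T$.

\paragraph{Notations.}
We identify $W\in\R^{K\times d}$ with the vector $\w\in\R^{Kd}$ of its stacked rows.
For an action $\x$, put $X=I_K\otimes\x$, so that $W\x=X^\top\w$ and $\|X\|_2=\|\x\|_2$. The matrix $X_t$ corresponds to $\x_t$.
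We write $\|\bv\|_Z^2=\bv^\top Z\bv$.
As in \citet{he2026}, $\O(\cdot)$ treats the norm bounds $D,S,R$ below as constants, and $\Ot(\cdot)$ also omits logarithms.

\section{Related Work}

We recall the algorithm and its sketch, together with the earlier arguments closest to ours.

\subsection{MLogB and EOFD-MLogB}

Let $\ell_t(\w)=-\ln\sigma_{y_t}(X_t^\top\w)$, and let $\y_t\in\{0,1\}^K$ be the indicator vector of $y_t$, with $\y_t=0$ if $y_t=0$. Then
\[
	\nabla\ell_t(\w)=X_t\big(\sig(X_t^\top\w)-\y_t\big),\qquad
	\nabla^2\ell_t(\w)=X_t\nabla\sig(X_t^\top\w)X_t^\top ,
\]
where $\nabla\sig=\mathrm{diag}(\sig)-\sig\sig^\top$ is the covariance matrix of the indicator vector.
Abbreviate
\[
	\g_t=\nabla\ell_t(\w_t),\qquad G_t=\nabla^2\ell_t(\w_t),\qquad G_t^+=\nabla^2\ell_t(\w_{t+1}).
\]
EOFD-MLogB starts from $\w_1=0$ and $Z_1=\lambda I$. On $\W=\{\w:\|\w\|_2\le S\}$ it updates
\begin{equation}\label{eq:update}
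	\w_{t+1}=\argmin_{\w\in\W}\ \eta\langle\g_t,\w\rangle+\tfrac12\|\w-\w_t\|^2_{Z_t+\eta G_t},
\end{equation}
and it obtains $Z_{t+1}$ by sketching $Z_t+G_t^+$ as in Section~\ref{ssec:fd}.
Given a radius $\beta_t$, for $K\ge2$ it plays a maximizer over $\A_t$ of $\br^\top\sig(X^\top\w_t)+b_t(\x)$, where
\begin{equation}\label{eq:bonus}
	b_t(\x)=\sqrt{\beta_t}\,\big\|X\nabla\sig(X^\top\w_t)\br\big\|_{Z_t^{-1}}+\tfrac12\|\br\|_1\beta_t\big\|Z_t^{-1/2}X\big\|_2^2 .
\end{equation}
For $K=1$, where $r_1=1$, it maximizes $\w_t^\top\x+\sqrt{\beta_t}\|\x\|_{Z_t^{-1}}$.
The fast subroutines of \citet{he2026} implement these same rules, so they play no part in the regret analysis.

The confidence proof of \citet{he2026} follows \citet{zhang2023}.
The simplest alternatives we know are those of \citet{lee2025} for assortment models and \citet{zhang2025} for generalized linear models, both without sketching.
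They replace smoothing and a Bernstein bound by Ville's inequality, as we do, but keep the Gaussian mixture.
So does the more recent analysis of \citet{lee2026}.

Likelihood ratios of predictable estimates are a classical source of confidence sequences; see \citet{emmenegger2023}, \citet{kirschner2025} and \citet{clerico2025}.
Our key step is also related to sequential normalized maximum likelihood \citep{roos2008} and the predictor of \citet{mourtada2022}.
These sum, over all possible labels, the likelihood that a label would receive after being fitted.
Lemma~\ref{lem:measure} can be read as a bound on a linearized sum of this kind.

\subsection{Sketching by Frequent Directions}\label{ssec:fd}

FD \citep{ghashami2016} keeps $Z_t-\lambda I$ positive semidefinite and of rank at most $m$.
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Z_t-\lambda I+G_t^+$, padded with zeros, and let $\rho_t=\mu_{m+1}$.
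Then $Z_{t+1}-\lambda I$ has the same eigenvectors and the eigenvalues $\max\{\mu_j-\rho_t,0\}$.
The sketching factor is $\Delta_t=1+\lambda^{-1}\sum_{i\le t}\rho_i$.

Following \citet{kuzborskij2019}, \citet{he2026} compare $Z_t$ with the unsketched Hessian, which multiplies their bounds by $\Delta_t$.
In online convex optimization, \citet[Theorem 3]{luo2016} telescope the log-determinant of the sketch itself.
We use their argument, with updates of rank $K$.

\section{A Direct Analysis of EOFD-MLogB}\label{sec:main}

Our assumptions are those of \citet{he2026}.

\begin{assumption}\label{asmp:bounded}
All actions satisfy $\|\x\|_2\le D$. Moreover, $\ws\in\W$ and $\|\br\|_2\le R$.
\end{assumption}

\begin{assumption}\label{asmp:curvature}
There are $\kappa>0$ and $L\le1$ with $\kappa^{-1}I\preceq\nabla\sig(X^\top\w)\preceq LI$ for all actions $\x$ and all $\w\in\W$.
\end{assumption}

Throughout we use their step size $\eta=\alpha/2$, where $\alpha=2(1+SD)+\ln(K+1)$. They also require
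\begin{equation}\label{eq:lambda}
	\lambda\ge\max\big\{2LD^2,\ 2\sqrt6\,\alpha SLD^2,\ 24\alpha Kd\big\}.
\end{equation}
Our inequalities hold for every $\lambda>0$, in terms of the two constants
\[
	\gamma=1+\alpha SLD^3/\lambda,\qquad \eps=\gamma\alpha D^2/\lambda .
\]
Under \eqref{eq:lambda}, both are bounded in terms of $D$ alone:
\begin{equation}\label{eq:constants}
	\gamma\le1+\frac{D}{2\sqrt6},\qquad \eps\le\frac{\gamma D^2}{24Kd}.
\end{equation}
For example, $D\le1$ gives $\gamma<1.21$ and $\eps<0.06$.

\subsection{Analytical Obstacles}

Two steps account for most of the length of the existing proof.

\paragraph{The look-ahead loss.}
The update \eqref{eq:update} leads to the sum $\sum_t(\ell_t(\ws)-\ell_t(\w_{t+1}))$.
\citet{he2026} insert the prediction of a Gaussian mixture centered at $\w_t$, smooth it, and invoke a concentration lemma of \citet{zhang2023}.
To return from the mixture to $\w_{t+1}$, they shift the Gaussian, apply self-concordance on the whole space, and estimate exponential and fourth moments.
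These moments are the reason for the condition $\lambda\ge24\alpha Kd$.
Lemma~\ref{lem:measure} replaces all of these steps.

\paragraph{Several potentials.}
The bonus involves the Hessian at $\w_t$, while the sketch accumulates the Hessian at $\w_{t+1}$.
The original regret proof handles this by a further expansion, and it uses four potential lemmas that rest on four lemmas about FD.
We express everything through one $\F_t$-measurable quantity,
\[
	\tau_t=\tr(Z_t^{-1}G_t),
\]
and sum it once, in Lemma~\ref{lem:potential}.

\subsection{Change of Measure}

Write $\e_t=\w_t-\ws$ for the error and $\s_t=\w_{t+1}-\w_t$ for the step, and define
\[
	\xi_t=\ell_t(\ws)-\ell_t(\w_t)+\gamma\eta\|\g_t\|^2_{Z_t^{-1}} .
\]
The first lemma is the recursion of \citet{zhang2023} and \citet{he2026}, with the loss moved back to $\w_t$ by convexity.

\begin{lemma}[One Step]\label{lem:step}
For all $t\ge1$, \ $\|\e_{t+1}\|^2_{Z_{t+1}}-\|\e_t\|^2_{Z_t}+\|\s_t\|^2_{Z_t}\le\alpha\xi_t$.
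\end{lemma}

The second lemma is the new step.
The factor $\exp(\ell_t(\ws)-\ell_t(\w_t))$ in $\exp(\xi_t)$ is the density of the learner's model with respect to the true one.
Under the learner's model, $\g_t\g_t^\top$ has mean $G_t$, however far $\w_t$ is from $\ws$.

\begin{lemma}[Change of Measure]\label{lem:measure}
For all $t\ge1$, \ $\E[\exp(\xi_t)\mid\F_t]\le\exp(\gamma\eta\rme^{\eps}\tau_t)$.
\end{lemma}

It remains to sum the traces.

\begin{lemma}[Potential]\label{lem:potential}
For all $t\ge0$, \ $\sum_{i\le t}\tau_i\le\rme^{2\eps}\Gamma_t$, where
\[
	\Gamma_t=m\ln\Big(1+\frac{D^2t}{m\lambda}\Big)+\min\{m+K,Kd\}\,(\Delta_t-1).
\]
\end{lemma}

Since $\Delta-1\le\Delta\ln\Delta$ for $\Delta\ge1$, this is at most the potential that appears in \citet{he2026}:
\begin{equation}\label{eq:compare}
	\Gamma_t\le\overline\Gamma_t:=\Delta_t\Big(Kd\ln\Delta_t+m\ln\Big(1+\frac{D^2t}{m\lambda}\Big)\Big).
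\end{equation}

\subsection{Regret Analysis}

The three lemmas and Ville's inequality give the confidence region at once. All proofs are in the appendices.

\begin{theorem}[Confidence Region]\label{thm:confidence}
For $\delta\in(0,1)$, let
\begin{equation}\label{eq:beta}
	\beta_t=\lambda S^2+\alpha\ln\frac1\delta+\frac12\gamma\rme^{3\eps}\alpha^2\,\Gamma_{t-1}.
\end{equation}
Whatever rule selects the actions, with probability at least $1-\delta$,
\[
	\|\w_t-\ws\|^2_{Z_t}+\sum_{i<t}\|\s_i\|^2_{Z_i}\le\beta_t\qquad\text{for all }t\ge1 .
\]
Under \eqref{eq:lambda}, \ $\beta_t=\lambda S^2+\O\big(\alpha\ln\frac1\delta+\alpha^2\Delta_t(Kd\ln\Delta_t+m\ln t)\big)$.
\end{theorem}

The radius does not involve $\kappa$, and it saves a factor $\ln t$ over the order stated in \citet[Theorem 1]{he2026}.
The sum over $i<t$ is needed only in Remark~\ref{rmk:radius}.
We can now state the main theorem.

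\begin{theorem}[Multinomial Regret]\label{thm:regret}
Let $K\ge2$ and use the radius \eqref{eq:beta}. With probability at least $1-\delta$, for all $T\ge1$,
\begin{equation}\label{eq:regret}
	\reg(T)\le2\rme^{\eps}R\sqrt{\beta_T\Gamma_TT}+\rme^{2\eps}\kappa\|\br\|_1\beta_T\Gamma_T .
\end{equation}
In particular, under \eqref{eq:lambda} and with the conventions of \citet[Theorem 2]{he2026} recalled in Remark~\ref{rmk:conventions},
\[
	\reg(T)=\Ot\big(\Delta_T(Kd\ln\Delta_T+m)\sqrt T\big).
\]
\end{theorem}

\begin{remark}[Omitted Terms]\label{rmk:conventions}
The proof of \citet{he2026} ends with a bound of the form \eqref{eq:regret}, with their radius and with $\overline\Gamma_T$ in place of $\Gamma_T$, up to constants.
Their $\Ot$ statement then omits the second-order term containing $\kappa$ and the summand $\lambda S^2$ of the radius.
The second display above does the same, while \eqref{eq:regret} omits nothing.

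No proof can remove the dependence on $\lambda$.
Take $m\ge K$ and $\A_t=\{0,\x\}$ with $\x$ strictly suboptimal, so that $\Delta_T=1$.
If $\lambda\to\infty$ with $T$ fixed, then $\w_t\to0$ and $b_t(\x)$ has a positive limit, whereas $b_t(0)=0$. Hence $\x$ is played in all $T$ rounds.
\end{remark}

\begin{remark}[The Original Radius]\label{rmk:radius}
The appendix of \citet{he2026} also specifies a radius with numerical constants.
Under \eqref{eq:lambda}, discarding nonnegative terms shows that it is at least
\[
	\lambda S^2+\alpha\ln\frac1\delta+\sqrt6\,\alpha^2\,\overline\Gamma_{t-1}-\sum_{i<t}\|\s_i\|^2_{Z_i}.
\]
If $D\le\sqrt6$, then \eqref{eq:constants} gives $\frac12\gamma\rme^{3\eps}\le\frac34\rme^{9/8}<\sqrt6$, so Theorem~\ref{thm:confidence} validates that radius as well.
Our regret proofs apply to any valid radii, with $\beta_T$ read as the largest one used.
For $D>\sqrt6$ we use \eqref{eq:beta} and make no claim about their numerical constants.
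Those rest on the self-concordance constant $\sqrt6$ for $\ell_t$, whereas any such constant valid on all of $\R^{Kd}$ is at least $\|\x_t\|_2$.
\end{remark}

\begin{remark}[Dimension-Free Regularization]
The factor $\rme^{\eps}$ can be large if $D$ is large and $\lambda$ is not scaled with it.
The choice $\lambda=\alpha D^2(1+SD)$ gives $\gamma\le2$ and $\eps\le1$ for all $D$, $S$, $K$ and $d$.
It also makes $\lambda S^2$ logarithmic in $K$, so the first term of \eqref{eq:regret} is $\Ot\big((m+(m+K)(\Delta_T-1))\sqrt T\big)$, with no explicit dependence on $d$.
Here $\Delta_T$ is computed with this $\lambda$.
\end{remark}

The same traces give the binary guarantee \citep[Proposition 1]{he2026}, without solving an implicit inequality for the regret.

\begin{proposition}[Binary Regret]\label{prop:binary}
Let $K=1$ and $\sigma=\sigma_1$. Put $1/\kappa_*=\frac1T\sum_{t\le T}\sigma'(\ws^\top\x_{t,*})$, where $\x_{t,*}$ is optimal in $\A_t$.
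With the radius \eqref{eq:beta} and probability at least $1-\delta$,
\[
	\reg(T)\le2\rme^{\eps}\sqrt{\beta_T\Gamma_TT/\kappa_*}+\rme^{2\eps}\kappa\beta_T\Gamma_T .
\]
Under \eqref{eq:lambda} and the same conventions, this is $\Ot\big(\Delta_T(d\ln\Delta_T+m)\sqrt{T/\kappa_*}\big)$.
\end{proposition}

\section{Conclusion}

The guarantees of EOFD-MLogB follow from a one-step recursion, a change of measure and one log-determinant sum.
Averaging the squared gradient under the learner's model removes the Gaussian mixture, and with it the need for $\lambda$ to grow with the dimension.
Taking $m=Kd$ gives the same short proof for the unsketched estimator of OFUL-MLogB.
We used the boundedness of the gradients, so unbounded exponential families would need a further moment estimate in Lemma~\ref{lem:measure}.

\appendix

\section{Properties of the Sketch}\label{sec:sketch}

We show, by the telescoping argument of \citet{luo2016}, that
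\begin{equation}\label{eq:sketch}
	\sum_{i\le t}\tr\big((Z_i+G_i^+)^{-1}G_i^+\big)\le\Gamma_t .
\end{equation}
The matrix $G_i^+$ is positive semidefinite, with rank at most $K$ and trace at most $D^2$.
The discarded part $E_i=Z_i+G_i^+-Z_{i+1}$ has eigenvalues $\min\{\mu_j,\rho_i\}$, of which at most $n=\min\{m+K,Kd\}$ are nonzero.
Hence $E_i\succeq0$ and $\tr E_i\le n\rho_i$.
Using the concavity of $\ln\det$ twice,
\[
	\ln\det Z_i+\tr\big((Z_i+G_i^+)^{-1}G_i^+\big)
	\le\ln\det(Z_i+G_i^+)
	\le\ln\det Z_{i+1}+\tr(Z_{i+1}^{-1}E_i).
\]
The last trace is at most $n\rho_i/\lambda$.
So the sum in \eqref{eq:sketch} is at most $\ln\det(Z_{t+1}/\lambda)+n(\Delta_t-1)$.
Finally, $Z_{t+1}-\lambda I$ has rank at most $m$ and trace at most $D^2t$, so AM--GM gives $\ln\det(Z_{t+1}/\lambda)\le m\ln(1+D^2t/(m\lambda))$.

\section{Proofs for Section~\ref{sec:main}}

\subsection{Preliminary}

For $\bv\in\R^K$, set $v_0=0$ and $\osc(\bv)=\max_{0\le j,k\le K}(v_j-v_k)\le\sqrt2\|\bv\|_2$.
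We need three known facts about $\sig$, which we prove for completeness.
Parts (a) and (b) are forms of self-concordance \citep{trandinh2015,lee2025}, and (c) is due to \citet[Lemma 4]{jezequel2021}.

\begin{lemma}\label{lem:softmax}
Let $\x$ be an action and $\w,\w'\in\W$. Put $\z=X^\top\w$, $\z'=X^\top\w'$ and $\bu=\z'-\z$.
\begin{enumerate}
\item[(a)] $\nabla\sig(\z)\preceq\rme^{\osc(\bu)}\nabla\sig(\z')$.
\item[(b)] $\big|\bv^\top\big(\sig(\z')-\sig(\z)-\nabla\sig(\z)\bu\big)\big|\le\frac L2\osc(\bv)\|\bu\|_2^2$ for all $\bv\in\R^K$.
\item[(c)] $\|\w'-\w\|^2_{\nabla^2\ell_t(\w)}\le\alpha\big(\ell_t(\w')-\ell_t(\w)-\langle\nabla\ell_t(\w),\w'-\w\rangle\big)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\E_\z$ and $\Var_\z$ refer to a label $Y$ with probabilities $\sigma_k(\z)$, $0\le k\le K$.
Then $\bv^\top\sig(\z)=\E_\z v_Y$ and $\bv^\top\nabla\sig(\z)\bv=\Var_\z v_Y$.

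(a) We have $\sigma_k(\z)\le\rme^{\osc(\bu)}\sigma_k(\z')$ for every $k$, and $\Var_\z v_Y=\min_c\E_\z(v_Y-c)^2$.

(b) The second derivative of $a\mapsto\E_{\z+a\bu}v_Y$ is $\E[(v_Y-\E v_Y)(u_Y-\E u_Y)^2]$, with all means taken at $\z+a\bu$.
For $a\in[0,1]$, its absolute value is at most $\osc(\bv)L\|\bu\|_2^2$, by Assumption~\ref{asmp:curvature} and the convexity of $\W$. Apply Taylor's theorem.

(c) We use the classical comparison between the mean and variance of a bounded log-likelihood ratio. First,
\[
	a^2\le\alpha(\rme^{-a}-1+a)\qquad\text{for }a\le\alpha-2 .
\]
Indeed, $\rme^{-a}-1+a$ is at least $a^2/2$ for $a\le0$. For $a\ge0$ it is at least $a^2/(2+a)$, which is a rearrangement of $\tanh(a/2)\le a/2$.

Now take $\x=\x_t$ and $f_k=\ln(\sigma_k(\z)/\sigma_k(\z'))$.
Then $\E_\z\rme^{-f_Y}=1$, and
\[
	f_k\le-\ln\sigma_k(\z')\le\ln(K+1)+\osc(\z')\le\alpha-2 .
\]
Since $f_k+u_k$ does not depend on $k$,
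\[
	\Var_\z u_Y=\Var_\z f_Y\le\E_\z f_Y^2\le\alpha\,\E_\z f_Y=\alpha\big(f_{y_t}+u_{y_t}-\E_\z u_Y\big).
\]
This is (c), because $f_{y_t}=\ell_t(\w')-\ell_t(\w)$ and $\E_\z u_Y-u_{y_t}=\langle\nabla\ell_t(\w),\w'-\w\rangle$.
\end{proof}

We also record the size of a step. The optimality condition for \eqref{eq:update} is
\begin{equation}\label{eq:optimality}
	\big\langle\eta\g_t+(Z_t+\eta G_t)\s_t,\ \w_{t+1}-\w\big\rangle\le0\qquad\text{for all }\w\in\W .
\end{equation}
Put $q_t=\|\g_t\|^2_{Z_t^{-1}}$.
Taking $\w=\w_t$ gives $\|\s_t\|^2_{Z_t}\le-\eta\langle\g_t,\s_t\rangle\le\eta\sqrt{q_t}\,\|\s_t\|_{Z_t}$, so $\|\s_t\|_{Z_t}\le\eta\sqrt{q_t}$.
Since $Z_t\succeq\lambda I$ and $\|\sig(\cdot)-\y_t\|_2^2\le2$, for every value of $y_t$ we obtain
\begin{equation}\label{eq:size}
	-\langle\g_t,\s_t\rangle\le\eta q_t,\qquad
	\|X_t^\top\s_t\|_2^2\le\frac{\eta^2D^2}{\lambda}\,q_t,\qquad
	q_t\le\frac{2D^2}{\lambda}.
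\end{equation}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
Ville's inequality \citep{ville1939} states that a nonnegative supermartingale starting at $1$ stays below $1/\delta$ forever with probability at least $1-\delta$.
By Lemma~\ref{lem:measure}, it applies to the $(\F_t)$-adapted process $\exp\big(\sum_{i<t}(\xi_i-\gamma\eta\rme^{\eps}\tau_i)\big)$.
On the resulting event, Lemma~\ref{lem:potential} gives
\[
	\sum_{i<t}\xi_i\le\ln\frac1\delta+\gamma\eta\rme^{3\eps}\Gamma_{t-1}\qquad\text{for all }t\ge1 .
\]
Now sum Lemma~\ref{lem:step} over $i<t$, and use $\|\e_1\|^2_{Z_1}\le\lambda S^2$ and $\eta=\alpha/2$.
The order of $\beta_t$ follows from \eqref{eq:constants} and \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Work on the event that $\|\e_t\|^2_{Z_t}\le\beta_t$ for all $t$.
Since $L\osc(\br)\le\|\br\|_1$, Lemma~\ref{lem:softmax}(b) and Cauchy--Schwarz give, for every $\x\in\A_t$,
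\[
	\big|\br^\top\sig(X^\top\ws)-\br^\top\sig(X^\top\w_t)\big|
	\le\big|\langle X\nabla\sig(X^\top\w_t)\br,\e_t\rangle\big|+\tfrac12\|\br\|_1\|X^\top\e_t\|_2^2
	\le b_t(\x).
\]
By the choice of $\x_t$, the best expected reward in round $t$ is thus at most $\br^\top\sig(X_t^\top\w_t)+b_t(\x_t)$, and the regret of that round is at most $2b_t(\x_t)$.

Let $C=\nabla\sig(X_t^\top\w_t)$ and $B=Z_t^{-1/2}X_tC^{1/2}$, so that $\|B\|_2^2\le\tr(BB^\top)=\tau_t$.
By Assumption~\ref{asmp:curvature}, the two norms in \eqref{eq:bonus} at $\x=\x_t$ are
\[
	\|BC^{1/2}\br\|_2\le R\sqrt{\tau_t}\qquad\text{and}\qquad\|BC^{-1/2}\|_2\le\sqrt{\kappa\tau_t}.
\]
Therefore
\[
	\reg(T)\le2R\sqrt{\beta_T}\sum_{t\le T}\sqrt{\tau_t}+\kappa\|\br\|_1\beta_T\sum_{t\le T}\tau_t .
\]
Cauchy--Schwarz and Lemma~\ref{lem:potential} give \eqref{eq:regret}. The $\Ot$ form follows from \eqref{eq:constants}, \eqref{eq:compare} and \eqref{eq:beta}.
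\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Work on the same event. Put $z=\w_t^\top\x_t$, $a=\ws^\top\x_{t,*}$ and $h=\sqrt{\beta_t}\|\x_t\|_{Z_t^{-1}}$.
Then $\sigma'(z)h^2=\beta_t\tau_t$, and optimism gives $z-h\le\ws^\top\x_t\le a\le z+h$.
Since $|\sigma''|\le\sigma'\le\frac14$, the function $\sqrt{\sigma'}$ is $\frac14$-Lipschitz and at most $\frac12$.
Hence $\sigma'(a)\le\sqrt{\sigma'(a)\sigma'(z)}+h/8$, and Taylor's theorem at $a$ yields
\[
	\sigma(a)-\sigma(\ws^\top\x_t)\le2h\sigma'(a)+\frac{h^2}{2}
	\le2\sqrt{\sigma'(a)\beta_t\tau_t}+\kappa\beta_t\tau_t .
\]
Sum over $t$, using Cauchy--Schwarz and Lemma~\ref{lem:potential}.
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition \eqref{eq:optimality} at $\w=\ws$, and Lemma~\ref{lem:softmax}(c) at $(\w,\w')=(\w_{t+1},\ws)$, give
\begin{align*}
	\|\e_{t+1}\|^2_{Z_t}-\|\e_t\|^2_{Z_t}+\|\s_t\|^2_{Z_t}
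	&=2\langle Z_t\s_t,\e_{t+1}\rangle\le-\alpha\langle\g_t+G_t\s_t,\e_{t+1}\rangle,\\
	\|\e_{t+1}\|^2_{G_t^+}
	&\le\alpha\big(\ell_t(\ws)-\ell_t(\w_{t+1})+\langle\nabla\ell_t(\w_{t+1}),\e_{t+1}\rangle\big).
\end{align*}
Add these and use $Z_{t+1}\preceq Z_t+G_t^+$. The left side of the lemma is then at most $\alpha$ times
\[
	\ell_t(\ws)-\ell_t(\w_{t+1})+\langle\nabla\ell_t(\w_{t+1})-\g_t-G_t\s_t,\ \e_{t+1}\rangle .
\]
By convexity and \eqref{eq:size}, $-\ell_t(\w_{t+1})\le-\ell_t(\w_t)+\eta q_t$.
The inner product is the expression in Lemma~\ref{lem:softmax}(b) with $\bu=X_t^\top\s_t$ and $\bv=X_t^\top\e_{t+1}$, where $\osc(\bv)\le4SD$.
By \eqref{eq:size}, it is at most $2SLD^3\eta^2q_t/\lambda=(\gamma-1)\eta q_t$.
The total is at most $\xi_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Condition on $\F_t$, which fixes $X_t$, $\w_t$, $Z_t$ and $G_t$.
Let $p_k=\sigma_k(X_t^\top\w_t)$ and $p_k^\star=\sigma_k(X_t^\top\ws)$.
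Let $\g(k)$ and $q(k)$ be the values of $\g_t$ and $q_t$ when $y_t=k$.
Since $\nabla\sig$ is the covariance of the indicator vector, $\sum_{k=0}^Kp_k\,\g(k)\g(k)^\top=G_t$, and so $\sum_{k=0}^Kp_kq(k)=\tau_t$.
By \eqref{eq:size} we have $\gamma\eta q(k)\le\eps$, and $\rme^a\le1+\rme^{\eps}a$ on $[0,\eps]$. Therefore
\[
	\E[\exp(\xi_t)\mid\F_t]
	=\sum_{k=0}^Kp_k^\star\cdot\frac{p_k}{p_k^\star}\,\rme^{\gamma\eta q(k)}
	\le1+\gamma\eta\rme^{\eps}\tau_t
	\le\exp(\gamma\eta\rme^{\eps}\tau_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
By \eqref{eq:size}, $\osc(X_i^\top\s_i)\le2\eta D^2/\lambda\le\eps$, so Lemma~\ref{lem:softmax}(a) gives $G_i\preceq\rme^{\eps}G_i^+$.
Also $Z_i+G_i^+\preceq(1+D^2/\lambda)Z_i\preceq\rme^{\eps}Z_i$.
Hence $\tau_i\le\rme^{2\eps}\tr\big((Z_i+G_i^+)^{-1}G_i^+\big)$, and \eqref{eq:sketch} completes the proof.
\end{proof}

\end{document}
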